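# A CAR–PARRINELLO METHOD FOR ENSEMBLE DENSITY FUNCTIONAL THEORY: ADIABATICITY WITHOUT A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Car–Parrinello method replaces the self-consistent field iteration by Newtonian dynamics for the orbitals, with a small fictitious mass $\mu$. Its convergence theory needs a spectral gap, and the method can fail for metals. We run the dynamics in the factorized ensemble model of Ulbrich, Wen, Yang, Klöckner and Lu, completed by a slack block, with the electron number controlled by a Fermi level or a penalty. For discretized energies with an analytic, stable branch of minimizers at positive temperature, we prove that no gap is needed. With a full set of bands and prepared initial data, the excitation energy per electron stays below $\exp(-c/\sqrt\mu)$ for times of order $1/\sqrt\mu$, as long as a reference nuclear trajectory remains where the hypotheses hold. The required mass is polynomial in one regularity and stability parameter. The number of electrons does not enter otherwise if the stability is global, and enters logarithmically if it is local. We verify the hypotheses for lattice reduced Hartree–Fock models of solids without vacuum regions. When an added smearing and a screening parameter vanish as a small power of $\mu$, the prepared dynamics converges to ensemble Born–Oppenheimer dynamics with the unscreened Coulomb interaction. The convergence is algebraic, in mean square per site on bounded time intervals, and uniform in the system size and in the temperature down to zero. All results concern continuous time.

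**Key words.** Ensemble density functional theory, Car–Parrinello dynamics, metals, adiabatic theorem, quantum relative entropy, thermodynamic limit

**AMS subject classifications.** 34E15, 65P10, 70H11, 81V55

## 1. Introduction.

Metals have no gap at the Fermi level, so their occupied Kohn–Sham subspace does not depend stably on the Hamiltonian. Ensemble density functional theory (EDFT) [16, 17] removes this difficulty by means of fractional occupations and an entropy term. One of its main purposes is molecular dynamics, where the electronic problem has to be solved along a whole trajectory of the nuclei.

There are two ways to do this. The first solves the electronic problem at every time step, by the self-consistent field (SCF) iteration or by direct minimization. Ulbrich, Wen, Yang, Klöckner and Lu [24] showed that orbitals and occupations can be merged into one matrix $Z$, with density matrix $ZZ^*$. They obtained a proximal gradient method that never diagonalizes the Hamiltonian and whose accumulation points are stationary. The second way, due to Car and Parrinello (CP) [7], has no inner iteration at all. The orbitals receive a small mass $\mu$ and are expected to follow the minimizer by their own conservative motion.

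The lowest orbital frequency in the CP method is proportional to the square root of the gap. In metals the orbitals therefore absorb energy and leave the minimizer [21]. Remedies include thermostats [4], dynamical occupation variables [10, 22], and extended Lagrangians that retain a diagonalization in each step [20]. The mathematical theory is more limited. Bornemann and Schütte [5] proved an error $O(\sqrt\mu)$ for a fixed system with a gap, on a bounded time interval. Lin, Lu and Shao [13] studied metals and insulators in the linear response regime. An, Lin and Lindsey [1] analyzed energies that are quadratic in the auxiliary variables and identified the sharp order $O(\mu)$. We know of no convergence theorem for CP dynamics that is uniform in the gap or in the system size.

For a fixed system at a fixed positive temperature, a nondegenerate minimizer can be treated by classical singular perturbation theory. Uniformity meets two further obstacles. Occupations can be exponentially close to $0$ or $1$, so derivatives of the entropy are exponentially large in the inverse temperature. Moreover, a small energy per electron does not keep every orbital of a large system near equilibrium, so the equations cannot be linearized.

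In this paper we complete the matrix $Z$ of [24] to a matrix with orthonormal columns and apply the CP equations to it. We prove two main results.

1. **Adiabaticity without a gap** (Theorem 3.5 and Corollary 3.6). Suppose that a branch of minimizers is analytic and stable, with constant $\kappa$, and put $\varepsilon=(\mu\kappa^5)^{1/2}$. For small $\varepsilon$, a full set of bands and prepared data, the excitation energy per electron is at most $\exp(C\kappa^4t-c/\varepsilon)$ while the reference trajectory stays in the admissible region. The constants $c,C$ are absolute. If the stability is only local, we also need $1/\varepsilon$ to be large compared with the logarithm of the electron number.
2. **Uniform convergence for Coulomb solids** (Theorem 4.5). For lattice reduced Hartree–Fock models with analytic, locally moving nuclear charges and no vacuum regions, no spectral or stability hypothesis is needed. With a full set of bands and a vanishing regularization, the dynamics converges to ensemble Born–Oppenheimer dynamics, uniformly in the size and in the temperature, including zero. The rate is algebraic for prepared data and logarithmic for ground state data at rest. The standard CP method fails in this class (Example 4.6).

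The key step is Lemma 3.3. It shows that the flow which carries one Fermi–Dirac state to another distorts relative entropy at a rate independent of the dimension and of the smallest occupation. This replaces linearization.

Several tools come from elsewhere. The completion of $Z$ is a form of the Araki–Wyss purification [2], and scaling orbitals by square roots of occupations appears as a preconditioner in [16]. The map $\Phi$ in (2.5) is that of Hastings' quantum belief propagation [11]. The first step of Lemma 3.3 is a noncommutative Holley–Stroock argument, as in [12]. Section 3.3 uses the analytic slow manifold iteration [15, 19], and Section 3.4 uses the relative energy method [6, 9].

Section 2 presents the model. Section 3 defines the dynamics and proves the adiabatic theorem. Section 4 treats Coulomb systems.

### 1.1. Notation and Preliminaries.

Let $\mathcal S$ be the space of Hermitian $n\times n$ matrices and $\mathcal D=\{D\in\mathcal S:0\preceq D\preceq I\}$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We put $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$ and $\operatorname{Im}K=(K-K^*)/(2i)$. Vector norms are written $|\cdot|_q$. For $\zeta=(X,y)\in\mathcal S\times\mathbb R^\nu$, let
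$$\|\zeta\|_2^2=\|X\|_F^2+|y|_2^2,\qquad \|\zeta\|_\infty=\max\{\|X\|,|y|_\infty\}.$$
Let $s(t)=t\ln t+(1-t)\ln(1-t)$ and $f(k)=1/(1+e^{-k})$, so that $s'(f(k))=k$.

For $A\succeq0$ and $B\succ0$, define $S_0(A\|B)=\operatorname{tr}(A\ln A-A\ln B-A+B)$. For $D\in\mathcal D$ and $0\prec D'\prec I$, the fermionic relative entropy is
$$S(D\|D')=S_0(D\|D')+S_0(I-D\|I-D').$$
Let $a_i,b_j$ be the eigenvalues of $A,B$, and let $\pi_{ij}$ be the squared moduli of the inner products of their eigenvectors. With $\psi(a,b)=a\ln(a/b)-a+b$ and any function $g$,
$$S_0(A\|B)=\sum_{i,j}\pi_{ij}\psi(a_i,b_j),\qquad \operatorname{tr}\big((A-B)^2g(B)\big)=\sum_{i,j}\pi_{ij}(a_i-b_j)^2g(b_j).\tag{1.1}$$
Since $\psi(a,b)\ge(a-b)^2/(2\max\{a,b\})$ and $\psi(a,b)\ge a-2b$, we obtain
$$\|D-D'\|_F^2\le S(D\|D'),\qquad \operatorname{tr}D\le2\operatorname{tr}D'+S(D\|D').\tag{1.2}$$
In Sections 2 and 3, $c$ and $C$ denote positive absolute constants.

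## 2. Preliminaries.

### 2.1. Ensemble Born–Oppenheimer dynamics.

Let $R\in\mathbb R^\nu$ collect the nuclear coordinates, scaled to unit mass. Let $E(D,R)$ be a discretized energy that is $C^1$ and bounded below on $\mathcal D\times\mathbb R^\nu$. Its Hamiltonian is $H(D,R)=\nabla_DE(D,R)$. At temperature $\alpha=k_BT>0$, the free energy is
$$F(D,R)=E(D,R)+\alpha\operatorname{tr}s(D).\tag{2.1}$$
We do not constrain $\operatorname{tr}D$. A Fermi level, or a penalty on the electron number, is included in $E$. The exact constraint is recovered in Section 4.

Given a branch $D_*(R)$ of local minimizers of $F(\cdot,R)$, the Born–Oppenheimer (BO) dynamics is
$$\ddot R_*=-\nabla_RE(D_*(R_*),R_*).\tag{2.2}$$

### 2.2. An equivalent model with orthonormal columns.

Let $1\le p\le n$. The model of [24] writes $D=ZZ^*$ with $Z\in\mathbb C^{n\times p}$ and $\|Z\|\le1$. This bound holds exactly when $Z^*Z+Y^*Y=I$ for some $Y\in\mathbb C^{p\times p}$. We therefore work on
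$$\mathcal V=\Big\{\Psi=\begin{pmatrix}Z\\Y\end{pmatrix}\in\mathbb C^{(n+p)\times p}:\Psi^*\Psi=I\Big\}.$$
With $\sigma(Z)=\operatorname{tr}(Z^*Z\ln Z^*Z)$, we have on $\mathcal V$
$$\mathcal M(\Psi,R):=F(ZZ^*,R)=E(ZZ^*,R)+\alpha\sigma(Z)+\alpha\sigma(Y).\tag{2.3}$$
The even function $t^2\ln t^2$ is $C^1$, so $\sigma$ and $\mathcal M$ are $C^1$. For $p=n$, every $D\in\mathcal D$ is represented by $Z=D^{1/2}$, $Y=(I-D)^{1/2}$.

### 2.3. Transport fields.

For $X\in\mathcal S$, let $\hat X$ be the block diagonal matrix with blocks $X$ and $0$. Define
$$\xi_X(\Psi)=(I-\Psi\Psi^*)\hat X\Psi,\qquad J_DX=DX(I-D)+(I-D)XD.\tag{2.4}$$
We regard $D=ZZ^*$ as a function on $\mathcal V$ and write $d$ for differentials.

**LEMMA 2.1.** *The field $\xi_X$ is tangent to $\mathcal V$. For every tangent vector $w$:*

1. $\operatorname{tr}(X\,dD[w])=2\langle\xi_X,w\rangle$ *and* $dD[\xi_X]=J_DX$;
2. $\|\xi_X\|_F^2=\operatorname{tr}(X(I-D)XD)\le\min\{\|X\|_F^2,\|X\|^2\operatorname{tr}D\}$;
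3. $\|d\xi_X[w]\|_F\le3\|X\|\|w\|_F$ *and* $\langle w,d\xi_X[\xi_X]\rangle=\langle w,\xi_{X(I-2D)X}\rangle$.

*Proof.* A vector $w$ is tangent when $\Psi^*w$ is skew-Hermitian, and $\Psi^*\xi_X=0$. The difference $\hat X\Psi-\xi_X=\Psi(\Psi^*\hat X\Psi)$ is normal. Hence $\operatorname{tr}(X\,dD[w])=2\langle\hat X\Psi,w\rangle=2\langle\xi_X,w\rangle$. The upper block of $\xi_X$ is $(I-D)XZ$, which gives the rest of statement 1. Statement 2 and the bound on $d\xi_X$ follow directly from (2.4).

By statement 1, $\xi_X$ is the Riemannian gradient of $\frac12\operatorname{tr}(XD)$. Symmetry of the Riemannian Hessian gives
$$\langle w,d\xi_X[\xi_X]\rangle=\tfrac12d\|\xi_X\|_F^2[w]=\tfrac12\operatorname{tr}\big(X(I-2D)X\,dD[w]\big).$$
Statement 1 completes the proof. □

The next map selects the field that follows a given path of Fermi–Dirac states:
$$\Phi_K(X)=\int_{\mathbb R}g(t)e^{itK}Xe^{-itK}\,dt,\qquad g(t)=\sum_{j=1,3,5,\dots}\frac{2}{\pi j}e^{-\pi j|t|}.\tag{2.5}$$

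**LEMMA 2.2.** *The following statements hold.*

1. *If $K(t)\in\mathcal S$ is differentiable and $D=f(K)$, then $\dot D=J_D\Phi_K(\dot K)$.*
2. *The maps $f(K)$ and $\Phi_K$ are holomorphic for $\|\operatorname{Im}K\|<\pi/2$. If $\|\operatorname{Im}K\|\le1$, then $\|f(K)\|\le2$ and $\|\Phi_K(X)\|\le2\|X\|$.*
3. *If $K,K'\in\mathcal S$ and $\|K-K'\|\le1$, then $S(f(K)\|f(K'))\le6\|K-K'\|^2\operatorname{tr}f(K')$.*

*Proof.* 1) Since $e^K=(I-D)^{-1}-I$, the equation $\dot D=J_D\Pi$ is equivalent to
$$\tfrac{d}{dt}e^K=\Pi e^K+e^K\Pi.\tag{2.6}$$
In an eigenbasis of $K$, this says $\Pi_{ij}=\dot K_{ij}\tanh(x/2)/x$ with $x=k_i-k_j$. The function $\tanh(x/2)/x=\sum_{j=1,3,\dots}4/(x^2+\pi^2j^2)$ is the Fourier transform of $g$.

2) We have $\|e^{itK}\|\le e^{|t|\|\operatorname{Im}K\|}$ and $\int g(t)e^{2|t|}dt<2$. This proves the claims for $\Phi$. Next, $f(K)=\frac12I+\sum_j(K-i\pi j)^{-1}$, summed symmetrically over all odd integers. Let $K'$ be the Hermitian part of $K$. The resolvent identity gives locally uniform convergence and, for $\|\operatorname{Im}K\|\le1$,
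$$\|f(K)-f(K')\|\le\sum_{j\text{ odd}}\frac1{\pi|j|(\pi|j|-1)}<1.$$

3) Put $X=K-K'$. The sum of the relative entropies in both orders equals $\operatorname{tr}(X(f(K)-f(K')))$. Since $0<f'\le f$, the divided difference of $f$ at $k,k'$ is at most $f(k)+f(k')$. The sum is therefore at most
$$2\|X\|^2\int_0^1\operatorname{tr}f(K'+tX)\,dt.$$
Now use Weyl's inequality and $f(k+1)\le3f(k)$. □

## 3. A Car–Parrinello Method for EDFT.

Consider the Lagrangian $\mu\|\dot\Psi\|_F^2+\frac12|\dot R|_2^2-\mathcal M(\Psi,R)$ on $\mathcal V\times\mathbb R^\nu$. Its equations of motion are
$$\begin{aligned}\mu\ddot Z&=-H(ZZ^*,R)Z-\alpha Z\ln(Z^*Z)+Z\Lambda,\\ \mu\ddot Y&=-\alpha Y\ln(Y^*Y)+Y\Lambda,\\ \ddot R&=-\nabla_RE(ZZ^*,R),\end{aligned}\tag{3.1}$$
where the Hermitian multiplier $\Lambda$ enforces $\Psi^*\Psi=I$. The forces are continuous, with $0\ln0=0$, and the energy is conserved. Hence global solutions exist. Our results apply to every solution. Setting $Y\equiv0$ gives the standard CP equations for $p$ occupied orbitals.

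To see why the gap becomes irrelevant, take $p=n$ and $E=\operatorname{tr}(HD)$, where $H$ is fixed and has eigenvalues $\lambda_i$. For motions $\dot\Psi=\xi_\Pi(\Psi)$ with $D=f(K)$, the equations linearized at the minimizer are $\Pi=\Phi_K(\dot K)$ and $\mu\dot\Pi=-(H+\alpha K)$. Their frequencies satisfy
$$\mu\omega_{ij}^2=(\lambda_i-\lambda_j)\coth\frac{\lambda_i-\lambda_j}{2\alpha}\in\big[\,2\alpha,\ |\lambda_i-\lambda_j|+2\alpha\,\big].\tag{3.2}$$
Thus $2\alpha$ takes the place of the gap, while the highest frequency is essentially that of the standard method.

### 3.1. Assumptions.

Fix $\mathcal U\subset\mathbb R^\nu$, $\kappa\ge\max\{1,\alpha\}$ and $\varrho\in(0,\infty]$. A subscript $r$ on a real set denotes its open complex $r$-neighborhood in the norm $|\cdot|_\infty$.

**ASSUMPTION 3.1.** *There are holomorphic maps $\mathcal K(R,W)\in\mathbb C^{n\times n}$ and $a(R,W)\in\mathbb C^\nu$, defined for $R\in\mathcal U_{1/\kappa}$ and $\|W\|<1/\kappa$, with $\|\operatorname{Im}\mathcal K\|\le1$ and $|a|_\infty\le\kappa$. For real $R$ and Hermitian $W$, the matrix $\mathcal K$ is Hermitian and*
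$$H(f(\mathcal K),R)+\alpha\mathcal K+W=0,\qquad a=-\nabla_RE(f(\mathcal K),R).\tag{3.3}$$

Thus $f(\mathcal K)$ is a stationary point of $F+\operatorname{tr}(WD)$. The branch of interest is $D_*(R)=f(\mathcal K(R,0))$, and $a(R,0)$ is the BO force. We call the pairs $(f(\mathcal K(R,W)),R)$ with real $R$ and Hermitian $W$ *reference points*. Let $N\le n$ be the supremum of $\operatorname{tr}f(\mathcal K)$ over them. For $z=(D,R)$, put
$$\mathcal B(z,z_0)=E(z)-E(z_0)-E'(z_0)(z-z_0).$$

**ASSUMPTION 3.2.** *The function $E$ is $C^2$ near each reference point $z_0=(D_0,R_0)$. For all $z\in\mathcal D\times\mathbb R^\nu$ with $\|z-z_0\|_2<\varrho$ and all $\zeta$,*
$$\|E'(z)-E'(z_0)\|_2\le\kappa\|z-z_0\|_2,\tag{3.4}$$
$$\big|\big(E'(z)-E'(z_0)-E''(z_0)(z-z_0)\big)\zeta\big|\le\kappa\|z-z_0\|_2^2\|\zeta\|_\infty,\tag{3.5}$$
$$\alpha S(D\|D_0)+\mathcal B(z,z_0)+\kappa|R-R_0|_2^2\ge\kappa^{-1}S(D\|D_0).\tag{3.6}$$

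Neither assumption requires a gap of $H$. Consider a fixed system and a continuous branch of local minimizers with positive definite Hessian, defined near a compact set $\mathcal U$. If $E$ is analytic near the branch, the implicit function theorem and Taylor's formula give both assumptions for some $\kappa$ and $\varrho$. This includes the nonconvex Dirac exchange energy, because the minimizers have positive density. Section 4 gives models with $\varrho=\infty$ and with $\kappa$ independent of the size.

### 3.2. A transport inequality for the relative entropy.

By (2.3), the function $S(ZZ^*\|D')$ is $C^1$ on $\mathcal V\times\{0\prec D'\prec I\}$.

**LEMMA 3.3.** *For every $\Pi\in\mathcal S$, the derivative of $S(ZZ^*\|D')$ in the direction $(\xi_\Pi(\Psi),J_{D'}\Pi)$ is at most $10\|\Pi\|\,S(ZZ^*\|D')$.*

*Proof.* We first show that, for $0\prec A,B\prec I$, the derivative of $S_0(A\|B)$ in the direction $(J_A\Pi,J_B\Pi)$ is at most $10\|\Pi\|S_0(A\|B)$. Put
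$$G=(I-A-B)\Pi,\qquad T=A\Pi B+B\Pi A.$$
Then $\|G\|\le\|\Pi\|$ and
$$J_A\Pi=GA+AG^*+T,\qquad J_B\Pi=GB+BG^*+T.$$
The direction is thus a common congruence plus a common translation.

1) *The congruence.* For invertible $M$, we have
$$S_0(MAM^*\|MBM^*)\le\|M\|^2S_0(A\|B).$$
By homogeneity it suffices to prove $S_0(MAM^*\|MBM^*)\le S_0(A\|B)$ for $\|M\|<1$. Let $M'=(I-M^*M)^{1/2}$. The map $X\mapsto MXM^*\oplus M'XM'$ is completely positive and trace preserving. Such maps do not increase relative entropy [14], and the second block contributes a nonnegative amount. This proves the inequality. Taking $M=e^{tG}$ bounds the first part of the derivative by $2\|\Pi\|S_0(A\|B)$.

2) *The translation.* Let $\delta=A-B$, $A_r=(A+rI)^{-1}$ and $B_r=(B+rI)^{-1}$. The derivative in the direction $(T,T)$ is $-\operatorname{tr}(TQ)$, where
$$Q=\int_0^\infty B_r\delta B_r\,dr-(\ln A-\ln B)=\int_0^\infty B_r\,\delta B_r\delta\,A_r\,dr.$$
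Here we used $\ln A-\ln B=\int_0^\infty(B_r-A_r)\,dr$ and $B_r-A_r=B_r\delta A_r$. Since $Q$ is Hermitian, $|\operatorname{tr}(TQ)|\le2\|\Pi\|\|BQA\|_1$.

The matrix $\delta B_r\delta$ is positive semidefinite, and $\|BB_r\|,\|A_rA\|\le(1+r)^{-1}$. Therefore
$$\|BQA\|_1\le\int_0^\infty\frac{\operatorname{tr}(\delta^2B_r)}{(1+r)^2}\,dr\le\operatorname{tr}\big(\delta^2(I-\ln B)\big).$$
The last step follows from
$$\int_0^\infty\frac{dr}{(1+r)(b+r)}=\frac{-\ln b}{1-b}\le1-\ln b,\qquad 0<b<1.$$

For $a,b\in(0,1)$ and $m=\max\{a,b\}$, we have
$$(a-b)^2(1-\ln m)\le(a-b)^2/m\le2\psi(a,b).$$
If $a>b$, concavity of the logarithm also gives
$$(a-b)^2\ln(a/b)\le(a-b)\ln(a/b)\le2\int_b^a\ln(x/b)\,dx=2\psi(a,b).$$
Hence $(a-b)^2(1-\ln b)\le4\psi(a,b)$ in all cases. By (1.1), the second part of the derivative is at most $8\|\Pi\|S_0(A\|B)$.

3) *Conclusion.* Since $J_{I-D}=J_D$, the same estimate, with $-\Pi$, applies to $S_0(I-D\|I-D')$. By (2.6), the flow of $\dot D=J_D\Pi$ preserves the interior of $\mathcal D$. Along this flow,
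$$S(D(t)\|D'(t))\le e^{10\|\Pi\|t}S(D(0)\|D'(0)),\qquad t\ge0.$$
By continuous dependence on the data, this extends to all $D(0)\in\mathcal D$. By Lemma 2.1, the flow of $\xi_\Pi$ induces this flow on $ZZ^*$. Differentiating at $t=0$ proves the lemma. □

### 3.3. Slow electronic states.

Inertia displaces the electrons from $D_*(R)$. We represent the displacement by a perturbation $W(R,v)$ of the Hamiltonian, where $v$ is the nuclear velocity.

Let $\mathcal O=\mathcal U\times[-\kappa,\kappa]^\nu$ and $r_0=1/\kappa$. Write $\|\cdot\|_{(r)}$ for the supremum of the spectral norm on $\mathcal O_r$. For $r\le r_0$ and holomorphic $W$ with $\|W\|_{(r)}<r_0$, define
$$\begin{aligned}&K_W=\mathcal K(R,W),\qquad \mathcal L_W=v\cdot\partial_R+a(R,W)\cdot\partial_v,\qquad \Pi_W=\Phi_{K_W}(\mathcal L_WK_W),\\ &\Gamma(W)=\mu\big(\mathcal L_W\Pi_W+\Pi_W(I-2f(K_W))\Pi_W\big).\end{aligned}\tag{3.7}$$
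All of these are functions of $(R,v)$. We write $K_0,\Pi_0$ for the case $W=0$, and we put $\varepsilon=(\mu\kappa^5)^{1/2}$.

**LEMMA 3.4.** *Suppose that Assumption 3.1 holds and $\varepsilon\le c$. There is a holomorphic $W$ on $\mathcal O_{r_0/4}$, Hermitian at real points, such that on $\mathcal O$*
$$\begin{gathered}\|W-\Gamma(W)\|\le C\mu\kappa^4e^{-c/\varepsilon},\qquad\|W\|\le C\mu\kappa^4,\qquad\|\Pi_W\|\le C\kappa^2,\\ \|K_W-K_0\|\le C\mu\kappa^5,\qquad|a(R,W)-a(R,0)|_\infty\le C\mu\kappa^6,\qquad\|\Pi_W-\Pi_0\|\le C\mu\kappa^7.\end{gathered}\tag{3.8}$$

*Proof.* A holomorphic matrix function $h$ on a disc of radius $d$ satisfies
$$\|h'(0)\|\le d^{-1}\sup\|h\|,\qquad\|h'(0)\|\le2d^{-1}\sup\|\operatorname{Im}h\|.$$
Both follow by taking the first Fourier coefficient on circles. The coefficients of $\mathcal L_W$ are bounded by $2\kappa$. With Lemma 2.2, these estimates give, for $0<d<r$ and an absolute constant $C_0$,
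$$\|\Pi_W\|_{(r-d)}\le8\kappa/d,\qquad\|\Gamma(W)\|_{(r-d)}\le C_0\mu\kappa^2/d^2.\tag{3.9}$$

Suppose that $\|W\|_{(r)},\|W'\|_{(r)}\le r_0/4$. The function $\lambda\mapsto\Gamma(W+\lambda(W'-W))$ is holomorphic and obeys (3.9) within distance $r_0/(2\|W-W'\|_{(r)})$ of $[0,1]$. Cauchy's estimate in $\lambda$ yields
$$\|\Gamma(W)-\Gamma(W')\|_{(r-d)}\le2C_0\mu\kappa^3d^{-2}\|W-W'\|_{(r)}.$$
Choose $d=2(C_0\mu\kappa^3)^{1/2}$, so that the factor on the right is $1/2$.

Let $W^0=0$ and $W^{j+1}=\Gamma(W^j)$. By (3.9) with loss $r_0/2$, we have $\|W^1\|_{(r_0/2)}\le b:=4C_0\mu\kappa^4$. For small $\varepsilon$, $2b\le r_0/4$. Induction gives
$$\|W^{j+1}-W^j\|_{(r_0/2-jd)}\le2^{-j}b,\qquad\|W^{j+1}\|_{(r_0/2-jd)}\le2b$$
for $0\le j\le j_*:=\lfloor r_0/(4d)\rfloor$. All iterates are Hermitian at real points. Since $r_0/(4d)=1/(8\sqrt{C_0}\,\varepsilon)$, the function $W=W^{j_*}$ satisfies the first line of (3.8).

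For the second line, apply the derivative estimates in $\lambda$ to $K_{\lambda W}$, $a(R,\lambda W)$ and $\Pi_{\lambda W}$ on the disc $|\lambda|<r_0/(4b)$. □

Fix this $W$. The *reference trajectory* is the solution of
$$\ddot R_s=a\big(R_s,W(R_s,\dot R_s)\big).\tag{3.10}$$
Each component of its force differs from the BO force by at most $C\mu\kappa^6$. Along it, write $D_s=f(K_W)$, $\Pi=\Pi_W$ and $z_s=(D_s,R_s)$. There $\mathcal L_W$ is the time derivative. Lemma 2.2 and (3.8) give
$$\dot D_s=J_{D_s}\Pi,\qquad W=\mu\big(\dot\Pi+\Pi(I-2D_s)\Pi\big)+\Theta,\qquad\|\Theta\|\le C\mu\kappa^4e^{-c/\varepsilon}.\tag{3.11}$$

### 3.4. Convergence of the method.

For a solution of (3.1), put
$$D=ZZ^*,\qquad z=(D,R),\qquad w=\dot\Psi-\xi_\Pi(\Psi),\qquad y=R-R_s.$$
The field $\xi_\Pi$ is evaluated at the actual state $\Psi$. The *excitation energy* is
$$\mathcal E=\mu\|w\|_F^2+\tfrac12|\dot y|_2^2+\alpha S(D\|D_s)+\mathcal B(z,z_s)+(\kappa+1)|y|_2^2.$$
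If $\|z-z_s\|_2<\varrho$, then (3.6) and (1.2) imply
$$\mathcal E\ge\mu\|w\|_F^2+\tfrac12|\dot y|_2^2+|y|_2^2+\kappa^{-1}S(D\|D_s),\qquad\|z-z_s\|_2^2\le\kappa\mathcal E.\tag{3.12}$$

**THEOREM 3.5.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 3.1 and 3.2 hold, that $\varepsilon=(\mu\kappa^5)^{1/2}\le c$, and that $(R_s,\dot R_s)\in\mathcal O$ on $[0,\tau]$. Consider any solution of (3.1), with any $p\le n$, and put*
$$b(t)=e^{C\kappa^4t}\big(\mathcal E(0)+Ne^{-c/\varepsilon}\big).$$
*If $\varrho<\infty$, assume also that $\|z(0)-z_s(0)\|_2<\varrho$ and $\kappa b(\tau)<\varrho^2$. Then $\|z-z_s\|_2<\varrho$ and $\mathcal E(t)\le b(t)$ on $[0,\tau]$.*

*Proof.* We work on the maximal initial interval on which $\|z-z_s\|_2<\varrho$. Let $\delta=D-D_s$ and
$$\Xi(\Psi,R,t)=\alpha S(D\|D_s)+\mathcal B(z,z_s).$$
By (3.3), $\Xi$ equals $\mathcal M+\operatorname{tr}(WD)$ plus terms independent of $\Psi$. Its gradient on $\mathcal V$ is therefore $\operatorname{grad}\Xi=\operatorname{grad}\mathcal M+2\xi_W$.

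1) *The kinetic term.* The vector $w$ is tangent, so (3.1) gives $2\mu\langle w,\ddot\Psi\rangle=-\langle w,\operatorname{grad}\mathcal M\rangle$. Moreover,
$$\dot w=\ddot\Psi-\xi_{\dot\Pi}-d\xi_\Pi[\xi_\Pi]-d\xi_\Pi[w].$$
Using Lemma 2.1 and (3.11), we obtain
$$\frac d{dt}\mu\|w\|_F^2=-\langle w,\operatorname{grad}\Xi\rangle+2\langle w,\xi_\Theta\rangle+4\mu\langle w,\xi_{\Pi\delta\Pi}\rangle-2\mu\langle w,d\xi_\Pi[w]\rangle.\tag{3.13}$$
By Lemma 2.1, (3.8) and (3.12), the last two terms are at most
$$4\mu\|\Pi\|^2\|w\|_F\|\delta\|_F+6\mu\|\Pi\|\|w\|_F^2\le C\kappa^2\mathcal E.$$
We have $\operatorname{tr}D\le2N+\kappa\mathcal E$ by (1.2), and $\|\Theta\|^2/\mu\le C\kappa^3e^{-c/\varepsilon}$ by (3.11). Hence
$$2\langle w,\xi_\Theta\rangle\le\mu\|w\|_F^2+\mu^{-1}\|\Theta\|^2\operatorname{tr}D\le C\kappa^4\big(\mathcal E+Ne^{-c/\varepsilon}\big).$$

2) *The potential term.* We have
$$\frac d{dt}\mathcal B=\big(E'(z)-E'(z_s)\big)(\dot z-\dot z_s)+\big(E'(z)-E'(z_s)-E''(z_s)(z-z_s)\big)\dot z_s.$$
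Split $\dot\Psi=w+\xi_\Pi$. Apply Lemma 3.3 to the entropy, and use $\ddot y=-(\nabla_RE(z)-\nabla_RE(z_s))$. This gives
$$\begin{aligned}\frac d{dt}\Big(\Xi+\tfrac12|\dot y|_2^2\Big)\le{}&\langle w,\operatorname{grad}\Xi\rangle+10\alpha\|\Pi\|S(D\|D_s)\\&+\operatorname{tr}\big((H(z)-H(z_s))(J_D\Pi-J_{D_s}\Pi)\big)\\&+\big(E'(z)-E'(z_s)-E''(z_s)(z-z_s)\big)\dot z_s.\end{aligned}\tag{3.14}$$
Here $\|J_D\Pi-J_{D_s}\Pi\|_F\le4\|\Pi\|\|\delta\|_F$ and $\|\dot z_s\|_\infty\le C\kappa^2$. By (3.4), (3.5) and (3.12), each of the last three terms is at most $C\kappa^4\mathcal E$.

3) *Conclusion.* The gradient terms in (3.13) and (3.14) cancel. Also $2(\kappa+1)y\cdot\dot y\le C\kappa\mathcal E$. Thus
$$\dot{\mathcal E}\le C\kappa^4\big(\mathcal E+Ne^{-c/\varepsilon}\big),$$
and Gronwall's inequality gives $\mathcal E\le b$. It follows that $\|z-z_s\|_2^2\le\kappa b(\tau)<\varrho^2$. The maximal interval is therefore all of $[0,\tau]$. □

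We now choose the initial data. Let $p=n$, and give $R$, $R_s$ and $R_*$ the same initial position and velocity. We consider three choices for the electrons:

- *prepared data:* $D(0)=D_s(0)$ and $\dot\Psi(0)=\xi_{\Pi_W}(\Psi(0))$;
- *linear response data:* $D(0)=D_*(R(0))$ and $\dot\Psi(0)=\xi_{\Pi_0}(\Psi(0))$;
- *data at rest:* $D(0)=D_*(R(0))$ and $\dot\Psi(0)=0$.

If $\|z(0)-z_s(0)\|_2<\varrho$, then (3.4) and (1.2) give $\mathcal E(0)\le\mu\|w(0)\|_F^2+2\kappa S(D(0)\|D_s(0))$. Lemmas 2.1, 2.2 and 3.4 then yield, in the three cases,
$$\mathcal E(0)=0,\qquad\mathcal E(0)\le CN\mu^2\kappa^{11},\qquad\mathcal E(0)\le CN\mu\kappa^6.\tag{3.15}$$

**COROLLARY 3.6.** *Suppose that Assumptions 3.1 and 3.2 hold, $p=n$ and $\varepsilon\le c$, with $c,C$ as in Theorem 3.5.*

1. *Let the data be prepared, let $(R_s,\dot R_s)\in\mathcal O$ on $[0,\tau]$, and let $\kappa Ne^{-c/(2\varepsilon)}<\varrho^2$. Then*
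$$\mathcal E(t)\le Ne^{-c/(2\varepsilon)}\quad\text{for}\quad0\le t\le\min\{\tau,\ c/(2C\kappa^4\varepsilon)\}.$$
2. *Suppose that $(R_*,\dot R_*)$ stays at $|\cdot|_\infty$-distance at least $1/\kappa$ from $\mathbb R^{2\nu}\setminus\mathcal O$ on $[0,t_*]$. There is $C_1$, depending only on $\kappa$ and $t_*$, such that if $C_1\mu\le\min\{1,\varrho/\sqrt N\}$, then prepared or linear response data give*
$$|R-R_*|_2+|\dot R-\dot R_*|_2+\|D-D_*(R_*)\|_F\le C_1\mu\sqrt{N+\nu}\quad\text{on }[0,t_*].$$

*Proof.* Statement 1 is Theorem 3.5 with $\mathcal E(0)=0$.

For statement 2, Cauchy's estimate and the bound $|a|_\infty\le\kappa$ show that $a(\cdot,0)$ is $C\kappa^2$-Lipschitz on $\mathcal U$ in $|\cdot|_\infty$. By (3.8) and Gronwall's inequality, $(R_s,\dot R_s)$ stays within $O(\mu)$ of $(R_*,\dot R_*)$ in this norm. In particular it stays in $\mathcal O$ for small $\mu$. The derivative estimate for $\mathcal K$, (3.8), Lemma 2.2 and (1.2) then give $\|D_s-D_*(R_*)\|_F=O(\mu\sqrt N)$.

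Since $e^{-c/\varepsilon}\le C\varepsilon^4$, (3.15) gives $b(t_*)=O(N\mu^2)$. For large $C_1$ the conditions involving $\varrho$ hold, and Theorem 3.5 with (3.12) completes the proof. □

**REMARK 3.7.** For $p<n$, one can keep the $p$ largest occupations $f_i$ of $D_s(0)$ and take $w(0)=0$. Then $S(D(0)\|D_s(0))=-\sum_{i>p}\ln(1-f_i)$. Theorem 3.5, under its conditions on $\varrho$, bounds the effect of band truncation by $2\kappa e^{C\kappa^4t}$ times this quantity. No gap at the last band is needed.

## 4. Coulomb Systems at All Temperatures.

### 4.1. The lattice reduced Hartree–Fock model.

Consider a periodic cubic grid with $n=n_1^3$ sites, $n_1\ge3$, and graph distance $|x-x'|$. Let $\nabla$ be the difference operator from sites to edges, and put $L_\eta=\nabla^*\nabla+\eta I$. The matrix $A$ contains the kinetic energy and any fixed potential. The nuclei have charge density $m(R)$ and short range energy $U(R)$, where
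$$m(R)=m^0+\nabla^*P(R),\qquad\sum_xm^0_x=p_e,\qquad U(R)=\sum_xU_x(R).$$
The component $P_e(R)$ is the nuclear charge displaced across the edge $e$.

**ASSUMPTION 4.1.** *For some integer $\ell\ge2$, the following hold.*

1. *$A\in\mathcal S$, $\|A\|\le\ell$, and $A_{xx'}=0$ for $|x-x'|>\ell$.*
2. *Each $P_e$ and $U_x$ is real on $\mathbb R^\nu$, and is holomorphic and bounded by $\ell$ for $|\operatorname{Im}R|_\infty<1/\ell$. Each depends on at most $\ell$ coordinates, each coordinate enters at most $\ell$ of them, and $\nu\le\ell n$.*
3. *For all real $R$, $0\le m_x(R)\le1$. Every ball of radius $\ell$ contains a site with $m_x\ge1/\ell$ and a site with $m_x\le1-1/\ell$.*

These conditions describe a solid, ordered or not. The third excludes large empty or saturated regions, much as in Thomas–Fermi–von Weizsäcker theory [18]. In this section, $c$ and $C$ may depend on $\ell$, but never on $n$.

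With $q=\operatorname{diag}(D)-m(R)$ and $\eta>0$, define
$$E_\eta(D,R)=\operatorname{tr}(AD)+\tfrac12q^\top L_\eta^{-1}q+U(R),\qquad F_{\alpha,\eta}(R)=\min_{D\in\mathcal D}\big\{E_\eta(D,R)+\alpha\operatorname{tr}s(D)\big\}.$$
For $\eta=0$, use the pseudoinverse $L_0^\dagger$ and impose $\operatorname{tr}D=p_e$. Thus $F_{\alpha,0}$ is the ensemble BO energy with Coulomb interaction and exact electron number. We allow $\alpha=0$ in these definitions.

Write the Hartree term as $\sup_V\{q^\top V-\frac12V^\top L_\eta V\}$. For $\eta=0$, this also enforces the trace constraint. The minimax theorem gives $F_{\alpha,\eta}=U+\max_V\mathcal G_{\alpha,\eta}$, where
$$\mathcal G_{\alpha,\eta}(V,R)=\min_{D\in\mathcal D}\big\{\operatorname{tr}((A+\operatorname{Diag}V)D)+\alpha\operatorname{tr}s(D)\big\}-m(R)^\top V-\tfrac12V^\top L_\eta V.\tag{4.1}$$
The maximum is attained also for $\eta=0$, because $0<p_e<n$. A maximizer $V$ and a primal minimizer $D$ form a saddle point. Hence $D$ attains the minimum in (4.1), and its density $\rho=\operatorname{diag}(D)$ satisfies
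$$L_\eta V=\rho-m(R).\tag{4.2}$$
Concavity gives, for every $V'$,
$$\mathcal G_{\alpha,\eta}(V,R)-\mathcal G_{\alpha,\eta}(V',R)\ge\tfrac12|\nabla(V-V')|_2^2.\tag{4.3}$$
Thus $\nabla V$ and $\rho=\rho_{\alpha,\eta}(R)$ are unique.

**LEMMA 4.2.** *Under Assumption 4.1, every maximizer satisfies $|V|_\infty\le C$ for $0\le\alpha\le2$ and $0\le\eta\le1$.*

*Proof.* Suppose that $\max_xV_x=V_{x_0}=2M$ with $M\ge1$, and let $h=A+\operatorname{Diag}V$. Since $D$ attains the minimum in (4.1),
$$D\preceq\mathbf 1_{\{h\le M/2\}}+(4/M)I.$$
The coordinate vector $e_x$ satisfies $|(h-V_x)e_x|_2\le\ell$. Chebyshev's inequality for its spectral measure gives $\rho_x\le C_2/M$ whenever $V_x\ge M$, with $C_2=4\ell^2+4$.

Put $u=2M-V\ge0$. At every site with $u_x\le M$, equation (4.2) yields
$$0\le\sum_{x'\sim x}u_{x'}\le6u_x+C_2/M-m_x.$$
Assume $M^2\ge7^\ell C_2$. Since $u_{x_0}=0$, induction gives $u_x\le7^kC_2/M$ for $|x-x_0|\le k\le\ell$. At a site of this ball with $m_x\ge1/\ell$, the displayed inequality gives $1/\ell\le7^{\ell+1}C_2/M$. This bounds $M$.

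For the lower bound, replace $(D,A,V,m)$ by $(I-D,-A,-V,1-m)$. □

**LEMMA 4.3.** *Let Assumption 4.1 hold, and let $\alpha_0,\eta\in[0,1]$ and $\alpha=\alpha_0+\eta$. Then $F_{\alpha,\eta}$ is differentiable, and*
$$|F'_{\alpha,\eta}(R)-F'_{\alpha_0,0}(R')|_2+|\rho_{\alpha,\eta}(R)-\rho_{\alpha_0,0}(R')|_2\le C\big(|R-R'|_2+\sqrt{n\eta}\big).$$

*Proof.* The maximizers are bounded and $\nabla V$ is unique. Danskin's theorem therefore gives $F'_{\alpha,\eta}=U'-P'^\top\nabla V$.

For fixed parameters, add the inequalities (4.3) for the maximizers $V,V'$ at $R,R'$. This gives
$$|\nabla(V-V')|_2\le|P(R)-P(R')|_2\le C|R-R'|_2.$$
For fixed $R$, Lemma 4.2 shows that $|\mathcal G_{\alpha,\eta}-\mathcal G_{\alpha_0,0}|\le Cn\eta$ at the maximizers $V,V'$ of these two functions. Adding (4.3) again gives $|\nabla(V-V')|_2^2\le Cn\eta$.

Finally, locality and $|\nabla V|_\infty\le C$ imply
$$|(P'(R)-P'(R'))^\top\nabla V|_2+|U'(R)-U'(R')|_2\le C|R-R'|_2.$$
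These bounds prove the estimate for the force. The estimate for the density follows from (4.2). □

The case $\eta=0$ shows that the limiting BO dynamics is well posed, even through level crossings at zero temperature.

### 4.2. Verification of the assumptions.

**PROPOSITION 4.4.** *Let Assumption 4.1 hold, and let $0<\alpha\le2$, $0<\eta\le1$ and $\theta=\min\{\alpha,\eta\}$. Then $E_\eta$ satisfies Assumptions 3.1 and 3.2 with $\mathcal U=\mathbb R^\nu$, $\varrho=\infty$ and any $\kappa\ge C\theta^{-47}$. Moreover, $|a|_\infty\le C$ and $a(R,0)=-F'_{\alpha,\eta}(R)$.*

*Proof.* Fix a real $R_0$ with maximizer $V_0$, and consider
$$\mathcal T(V,R,W)=L_\eta V+m(R)-\operatorname{diag}f\big(-(A+\operatorname{Diag}V+W)/\alpha\big).$$
Use the norms $|V|_\infty$, $|R|_\infty$ and $\|W\|$. By Lemmas 2.2 and 4.2, $\mathcal T$ is holomorphic and bounded by $C$ within distance $c\theta$ of its zero $(V_0,R_0,0)$. Its derivative in $V$ at that point is $T=L_\eta+\chi$. The matrix $-\chi$ is the Hessian of the concave first term of (4.1), so $T\succeq\eta I$.

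1) *A maximum norm bound for $T^{-1}$.* We use the Combes–Thomas estimate [8], as in locality results for tight binding models [3, 23]. Suppose that $X$ is Hermitian, $\operatorname{dist}(\lambda,\operatorname{spec}X)\ge g>0$, and
$$\max_x\sum_{x'}|X_{xx'}|\big(e^{\gamma|x-x'|}-1\big)\le g/2.$$
Then $|(\lambda-X)^{-1}_{xx'}|\le2g^{-1}e^{-\gamma|x-x'|}$. This follows by conjugating with the exponential weight and applying the Schur test.

Take first $X=h=A+\operatorname{Diag}V_0$ and $\gamma=c\theta$. On the contour at distance $\alpha$ from $[-\|h\|,\|h\|]$, which has length at most $C$, we have
$$\chi_{xx'}=-\frac1{2\pi i}\oint f(-\lambda/\alpha)\,(\lambda-h)^{-1}_{xx'}(\lambda-h)^{-1}_{x'x}\,d\lambda.$$
Hence $|\chi_{xx'}|\le C\theta^{-2}e^{-2c\theta|x-x'|}$. For $\gamma\le c\theta$, the weighted row sums of $T$ are therefore at most $C\gamma\theta^{-6}$.

Apply the estimate again with $X=T$, $\lambda=0$ and $\gamma=c\theta^7$. Summing over a row gives
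$$\|T^{-1}\|_{\infty\to\infty}\le C\theta^{-1}\gamma^{-3}\le M:=C\theta^{-22}.$$

2) *Assumption 3.1.* Within distance $r\le c\theta$ of the base point, Cauchy's estimates give $\|\partial_V\mathcal T-T\|_{\infty\to\infty}\le Cr\theta^{-2}$. If $(R,W)$ is within $r'\le r$ of $(R_0,0)$, they also give $|\mathcal T(V_0,R,W)|_\infty\le Cr'/\theta$.

Choose $r=c\theta^2/M$ and $r'=c\theta r/M$, so that $r'$ is of order $\theta^{47}$. Then $V\mapsto V-T^{-1}\mathcal T$ is a contraction of the closed $r$-ball about $V_0$. Its fixed point $V(R,W)$ is holomorphic.

For real $R$ and Hermitian $W$, the fixed point is real. It is then the unique maximizer of (4.1) with $A$ replaced by $A+W$. The domains for different $R_0$ are convex and invariant under $(R,W)\mapsto(\overline R,W^*)$. The identity theorem therefore shows that the local solutions agree on overlaps. Now take
$$\mathcal K=-(A+\operatorname{Diag}V+W)/\alpha,\qquad a=P'(R)^\top\nabla V-U'(R).$$
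These maps satisfy (3.3), $\|\operatorname{Im}\mathcal K\|\le1$ and $|a|_\infty\le C$.

3) *Assumption 3.2.* The matrix $L_\eta^{-1}$ is symmetric, with nonnegative entries and row sums $1/\eta$. Its norm is thus at most $1/\eta$ for $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$. On $\mathcal D\times\mathbb R^\nu$ we have $|q|_\infty\le1$. The product rule, locality and Hölder's inequality give
$$|E_\eta''(\zeta_1,\zeta_2)|\le\frac C\eta\|\zeta_1\|_2\|\zeta_2\|_2,\qquad|E_\eta'''(\zeta_1,\zeta_2,\zeta_3)|\le\frac C\eta\|\zeta_1\|_2\|\zeta_2\|_2\|\zeta_3\|_\infty.$$
These imply (3.4) and (3.5). For $\zeta=(X,y)$,
$$E_\eta''(\zeta,\zeta)=(q'\zeta)^\top L_\eta^{-1}(q'\zeta)-q^\top L_\eta^{-1}m''(y,y)+U''(y,y)\ge-C\eta^{-1}|y|_2^2.$$
Integrating along a segment gives (3.6). □

For fixed $\alpha$ and $\eta$, Corollary 3.6 now applies with constants independent of $n$. We finally remove both regularizations.

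### 4.3. Uniform convergence.

**THEOREM 4.5.** *Let Assumption 4.1 hold and let $t_*>0$. There are $C,\eta_0>0$, depending only on $\ell$ and $t_*$, with the following property.*

*Let $\alpha_0\in[0,1]$, and let $R_*$ solve $\ddot R_*=-F'_{\alpha_0,0}(R_*)$ with $|\dot R_*(0)|_\infty\le\ell$. For $0<\eta\le\eta_0$, let $(\Psi,R)$ solve (3.1) with $E=E_\eta$, $\alpha=\alpha_0+\eta$, $p=n$ and the same nuclear initial data. Assume that either*

1. *the electronic data are prepared and $\mu\le\eta^{612}$, or*
2. *the electronic data are at rest and $\mu\le\exp(-\eta^{-189})$.*

*Then, on $[0,t_*]$,*
$$\frac1n\Big(|R-R_*|_2^2+|\dot R-\dot R_*|_2^2+|\operatorname{diag}(ZZ^*)-\rho_{\alpha_0,0}(R_*)|_2^2\Big)\le C\eta.$$

*Proof.* Take $\kappa=C\eta^{-47}$ from Proposition 4.4; this value also defines the prepared data. Since $|a|_\infty\le C$, the reference velocities are bounded by $\ell+Ct_*\le\kappa$ for small $\eta$. The reference trajectory therefore stays in $\mathcal O$.

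In both cases $\mu\le\eta^{612}$ for small $\eta$. Hence $\varepsilon\le C\eta^{188.5}$, whereas $\kappa^4\le C\eta^{-188}$. Theorem 3.5, (3.15) and $N\le n$ give
$$\kappa\mathcal E(t)\le n\kappa\,e^{C\eta^{-188}}\Big(C\kappa^6e^{-\eta^{-189}}+e^{-c\eta^{-188.5}}\Big)\le n\eta$$
if $\eta_0$ is small. The first term in parentheses is needed only in case 2. By (3.12), $(D,R,\dot R)$ is within $C\sqrt{n\eta}$ of $(D_s,R_s,\dot R_s)$.

By (3.8) and Lemma 4.3,
$$|\ddot R_s-\ddot R_*|_2\le C|R_s-R_*|_2+C\sqrt{n\eta}+C\sqrt n\,\mu\kappa^6.$$
Gronwall's inequality yields $|R_s-R_*|_2+|\dot R_s-\dot R_*|_2\le C\sqrt{n\eta}$.

Finally, $\|D_s-D_*(R_s)\|_F\le C\sqrt n\,\mu\kappa^5$ by (1.2), Lemma 2.2 and (3.8). The diagonal of $D_*(R_s)$ is $\rho_{\alpha,\eta}(R_s)$, so Lemma 4.3 gives the estimate for the density. □

**EXAMPLE 4.6.** The standard CP method does not converge in this class. Let $n_1$ be even, $A=0$ and $U=0$. Pair each site with even first coordinate with the next site in that direction. Give the $j$th pair the charges $(\cos^2R_j,\sin^2R_j)$, and take $R_j(0)=0$ and $\dot R_j(0)=1$. Assumption 4.1 holds. The choice $D=\operatorname{Diag}m(R)$ shows that $F_{0,0}\equiv0$, so the BO trajectory is $R_j=t$.

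The initial ground state is a coordinate projector, and the Hamiltonian is always diagonal. Standard CP orbitals started there at rest never move. The nuclei then obey $\ddot R_j=-\sin^3R_j\cos R_j$, whatever the values of $\mu$ and $n$.

## 5. Concluding remarks.

The gap condition in Car–Parrinello dynamics can be removed by a change of electronic variables. In the completed factorization, the entropy supplies the missing restoring force. Lemma 3.3 turns this linear observation into a nonlinear estimate that is independent of the dimension. For the lattice Coulomb models of Section 4, a conservative dynamics with no SCF loop during the evolution approximates ensemble BO dynamics uniformly in size, gap and temperature.

Several questions remain open:

- The exponents in Theorem 4.5 establish polynomial dependence but are far too large to guide the choice of $\mu$.
- We have not analyzed time discretization or the cost of computing prepared data.
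- For $p<n$, we have only the tail estimate of Remark 3.7.
- For nonconvex exchange-correlation energies, the hypotheses hold for each fixed analytic nondegenerate branch, but we have not bounded $\kappa$ and $\varrho^{-1}$ uniformly in the size.
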